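# On the Computational Limits of Post-Processing Private Peer-Review Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conference that releases a noisy histogram of its reviewers' mean scores can improve the histogram using reviews that are already public. Ding, Shah and Wang proposed projecting it onto the convex hull of all histograms consistent with those reviews. They proved this NP-hard when the reviewer and paper loads are equal and at least three, and gave a relaxation with no guarantee of closeness to the hull. We determine how close an efficient algorithm can get. For $n$ reviewers with scores in $[0,1]$, we give a polynomial-time algorithm that never increases the error and whose output is within squared distance $O(n/\log^2 n)$ of the hull. The earlier relaxation can remain at squared distance $n/64$. Under the Exponential Time Hypothesis, our bound is optimal up to a factor $(\log\log n)^{O(1)}$. Achieving $n^{1-\delta}$ is NP-hard for every $\delta>0$. Both lower bounds hold for every fixed paper load and every fixed reviewer load of at least two.

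## 1 Introduction

Empirical research on peer review needs data, and conferences can share data only if authors cannot use it to identify their reviewers. Adding noise gives such protection at a cost in accuracy. Ding, Shah and Wang [1] observed that some accuracy can be recovered, because many conferences publish the scores received by each paper. These scores confine the sorted vector of the reviewers' mean scores to a finite set $\Theta\subset\mathbb R^n$. They asked for a post-processing algorithm with four properties:

- **D1.** The output is never farther from the true vector than the input is.
- **D2.** The privacy guarantee of the input is preserved.
- **D3.** The running time is polynomial in the numbers of reviewers and papers.
- **D4.** The output is exact in certain simple cases where the public data determines the answer.

Projection onto the convex hull of $\Theta$ satisfies D1, D2 and D4. Their hardness theorem says that it is NP-hard when each reviewer has $\ell$ papers, each paper has $k$ reviewers, and $k=\ell>2$. They therefore project onto a larger convex set, in time $n^{O(\ell)}$. This leaves open how much of the benefit of the hull can be obtained efficiently.

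We answer that question. The squared distance from an output to the hull is exactly the largest further reduction in squared error that the public data can guarantee, so we call it the *avoidable error*. For scores in $[0,1]$, our main result is that, under the Exponential Time Hypothesis (ETH), the best worst-case avoidable error of a polynomial-time algorithm satisfying D1 is
$$\frac{n}{\log^2 n}\qquad\text{up to a factor }(\log\log n)^{O(1)}.$$

This strengthens both the negative and the positive results of [1]. On the negative side, we prove hardness of approximation, and we do so for all $\ell\ge2$ and $k\ge1$. In particular, exact projection is NP-hard for $k=\ell=2$, the setting of the simulations in [1]. The remaining case $\ell=1$ is trivial.

On the positive side, we show that the algorithm of [1] can leave avoidable error $n/64$. We give an algorithm with avoidable error at most $\varepsilon^2n$ whose running time is $2^{O(1/\varepsilon)}$ times a polynomial, even when $k$ and $\ell$ are part of the input. Under ETH, the exponent $1/\varepsilon$ is optimal up to logarithmic factors.

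## 2 Related Work

**Peer review and privacy:** The model, the desiderata and the use of the convex hull are due to [1]. We know of no later improvement of its hardness theorem or its algorithm. Other work protects reviewers when scores are calibrated [2] or when the assignment procedure is disclosed [3].

**Post-processing:** Projection is a standard way to improve private estimates [4], and convex relaxations have been used when exact projection is intractable [5]. Ullman and Vadhan [6] used probabilistically checkable proofs (PCPs) to show that private synthetic data is hard to generate. Our interpretation of distance to the hull is a quantitative form of de Finetti's dominance argument [7]. An algorithm that satisfies D1 and ends near the hull is a close infeasible projection in the sense of Garber and Kretzu [8]. As in their work, we use the fact that such a map can replace projection in gradient descent.

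**Load balancing:** Reviews can be viewed as jobs, reviewers as machines, and papers as bags of mutually conflicting jobs. Approximation schemes are known for makespan with bags [9], and with additive error for target loads without bags [10]. Our algorithm uses familiar tools from this area, namely rounded sizes and a flow formulation of the configuration linear program [11]. It combines them with the adaptive partitions of Birman and Solomjak [12].

The closest lower bounds are the ETH bounds for scheduling of Chen, Jansen and Zhang [13] and of Chen, Tao and Verschae [14]. Like [14], we combine gap satisfiability with integer sets that have few additive coincidences. Our reduction must also work with two jobs per machine, and it must survive replicating every job almost exponentially many times. Matching pairs to prescribed sums is NP-hard [15], but that does not give hardness for the hull, since an unattainable vector can be an average of attainable ones. We pass through degree constraints with gaps, a classical source of hardness [16], and through Beneš networks [17].

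## 3 Background and problem setting

We follow the model of [1]. We write $[n]=\{1,\dots,n\}$. Unmarked norms are Euclidean and logarithms are to base two. Inputs are rational, and algorithms are deterministic.

### 3.1 Peer review

There are $n$ reviewers and $m$ papers, with loads $\ell\le m$ and $k\le n$ satisfying $n\ell=mk$. Paper $i$ has $k$ reviews with public weights $x_{i1},\dots,x_{ik}$. A weight may be a rating, or a measure of miscalibration or subjectivity computed from the ratings. Let $R$ be the difference between the largest and smallest weights.

A *valid tuple* is a set of $\ell$ reviews of distinct papers. An *assignment* partitions the reviews into $n$ valid tuples, one per reviewer. Sorting the tuples' mean weights in nondecreasing order gives a vector in $\mathbb R^n$. Let $\Theta$ be the set of these vectors over all assignments, and let $\mathcal K$ be its convex hull. The actual assignment is private, and its vector $\theta^*\in\Theta$ is the quantity to be released.

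### 3.2 Privacy

An arbitrary privacy mechanism produces a vector $r\in\mathbb R^n$. A post-processing algorithm receives only $r$ and the public data, and outputs $t\in\mathbb R^n$. Every such algorithm satisfies D2.

### 3.3 Utility (Accuracy)

The error of $t$ is $\|t-\theta^*\|^2$. Since any member of $\Theta$ could be the truth, D1 requires
$$\|t-\theta\|\le\|r-\theta\|\qquad\text{for all } r \text{ and all }\theta\in\Theta .$$
The identity map satisfies this condition, so we also measure the improvement that remains available. The *avoidable error* of $t$ is
$$\operatorname{Av}(t)=\sup_{t'\in\mathbb R^n}\ \min_{\theta\in\Theta}\left(\|t-\theta\|^2-\|t'-\theta\|^2\right).$$

### 3.4 Goal

An algorithm has *precision* $\varepsilon$ if it satisfies D1 and its output always has $\operatorname{Av}(t)\le\varepsilon^2R^2n$. We seek the best precision compatible with D1–D4.

## 4 Theoretical Results

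All proofs are in Appendix A.

### 4.1 Approach

Let $\Pi_{\mathcal C}$ denote projection onto a closed convex set $\mathcal C$. The first proposition collects the elementary geometry that we need.

**Proposition 4.1.**

(a) *For every $t$, we have $\operatorname{Av}(t)=\operatorname{dist}(t,\mathcal K)^2$.*

(b) *Let $\mathcal C\supseteq\Theta$ be a closed convex set whose points are all within distance $\eta$ of $\mathcal K$. Then $\Pi_{\mathcal C}$ satisfies D1, has avoidable error at most $\eta^2$, and obeys*
$$\|\Pi_{\mathcal C}(r)-\Pi_{\mathcal K}(r)\|^2\le\eta\,\|r-\theta^*\|.$$

The algorithm of [1] projects onto a set containing $\Theta$ of the form
$$\Big\{t:\ L\le t\le U,\quad t_1\le\dots\le t_n,\quad \textstyle\sum_i t_i=\frac1\ell\sum_{i,j}x_{ij}\Big\},\tag{4.1}$$
where inequalities between vectors are coordinatewise. No choice of $L$ and $U$ makes such a set close to the hull in general.

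**Proposition 4.2.** *Let $k=\ell=2$ and let $n$ be a multiple of four. There are weights in $\{0,1\}$ and an input $r$ such that projection onto any set (4.1) containing $\Theta$ leaves avoidable error at least $n/64$.*

We will therefore use many pairs of bounds and take convex combinations of them. We first establish the limit that applies to all algorithms.

### 4.2 Hardness of Approximate Projection onto the Convex Hull

Call an algorithm an *$\varepsilon$-projector* if its output is always within $\varepsilon R\sqrt n$ of $\Pi_{\mathcal K}(r)$. It need not satisfy D1. We use ETH in the equivalent form given by the sparsification lemma [18]: satisfiability of 3-CNF formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for every fixed $\ell\ge2$ and $k\ge1$, both for algorithms with precision $\varepsilon$ and for $\varepsilon$-projectors.*

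(a) *Unless P = NP, no polynomial-time algorithm achieves $\varepsilon=n^{-\delta}$ for a constant $\delta>0$. In particular, exact projection onto $\mathcal K$ is NP-hard.*

(b) *Under ETH, no polynomial-time algorithm achieves $\varepsilon=\dfrac{1}{\log n\,(\log\log n)^C}$ for all large $n$.*

(c) *Under ETH, no algorithm that takes $\varepsilon$ as input runs in time $2^{O(\varepsilon^{-1}/\log^C(1/\varepsilon))}$ times a polynomial in the input length. This holds even if it need only work for $22n^{-1/5}\le\varepsilon\le1/2$.*

The reduction represents a formula by a graph whose edges must be oriented to give prescribed in-degrees modulo a constant $b$. Vertices correspond to possible totals of a reviewer's weights. Each edge is represented by $T$ identical reviews, and each of these can be completed to the total of either endpoint.

The key observation is that divisibility can be tested by a linear function of a sorted vector $s$. If $bT$ divides $n$, then
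$$\sum_{i=1}^{n-1} \operatorname{dist}(i,bT\mathbb Z)\,(s_{i+1}-s_i)$$
vanishes exactly when the multiplicity of every value in $s$ is divisible by $bT$. A gap in a linear function over $\Theta$ persists over $\mathcal K$. The normalized gap that we obtain is independent of $T$, so we can take $n$ almost exponential in the size of the formula.

### 4.3 An Efficient Algorithm

#### 4.3.1 The cases in desideratum D4

In [1], D4 consists of three cases:

- **A1.** All weights are equal. Every entry of $\theta^*$ is then the common weight.
- **A2.** We have $\ell=1$. Then $\theta^*$ is the sorted list of weights.
- **A3.** All weights outside one paper $i$ are zero. Then $\theta^*$ is the sorted list of $x_{i1}/\ell,\dots,x_{ik}/\ell$ and $n-k$ zeros.

Our algorithm tests for these cases and returns the stated vector. Otherwise $R>0$. We then rescale the weights and $r$ by one affine map so that the weights span $[0,1]$, and undo the map at the end. The description below uses this normalization.

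#### 4.3.2 High-level idea behind the algorithm

The algorithm has a parameter $B$, a power of two with $1\le B\le n^{1/5}$. It takes three steps.

I. Round the weights to multiples of $1/B$, and represent fractional assignments as flows.

II. Cover all possible histograms by $2^{O(B)}$ small boxes, and retain those compatible with some flow.

III. Project onto the convex hull of the retained boxes, subject to the order and sum constraints.

#### 4.3.3 Full algorithm description

**I. Valid tuples as paths.** The *grade* of a review of weight $x$ is $\lfloor Bx\rfloor$. The *level* of a valid tuple whose grades sum to $s$ is $\lfloor s/\ell\rfloor$. Both lie in $\{0,\dots,B\}$. A tuple of level $\lambda$ has mean weight in $[\lambda/B,(\lambda+2)/B]$.

Form a directed acyclic graph with nodes $(i,h,s)$, where $0\le i\le m$, $0\le h\le\ell$ and $0\le s\le\ell B$. From $(i-1,h,s)$ there is an unlabelled arc to $(i,h,s)$. For each review of paper $i$, of grade $a$ say, there is also an arc labelled by that review to $(i,h+1,s+a)$, if this node exists. Paths from the source $(0,0,0)$ to the sinks $(m,\ell,s)$ correspond to valid tuples.

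A *fractional assignment* is a nonnegative flow of value $n$ from the source to the sinks in which, for each review, the arcs with that label carry total flow one. For $v\in[B]$, let $F_v$ be the flow into the sinks with $s<\ell v$. Thus $F_v$ is the fractional number of reviewers of level below $v$.

**II. Lower and upper bounds.** A *pattern* $P$ consists of:

- a partition of $[0,n]$ into at most $5B$ intervals $I_1,I_2,\dots$, obtained by repeated bisection and listed from left to right;
- nonnegative integers $q_1,q_2,\dots$ with sum $B$, such that $|I_h|\,q_h^2\le n/B$ for every $h$.

Here $|I_h|$ denotes length. Intervals are open on the left and closed on the right, except that the first includes $0$. For $q_1+\dots+q_{h-1}<v\le q_1+\dots+q_h$, let $F_v^-<F_v^+$ be the endpoints of $I_h$.

We *retain* $P$ if some fractional assignment satisfies $F_v^-\le F_v\le F_v^+$ for all $v$. This is a linear feasibility problem. The *box* of $P$ is $\{t:L^P\le t\le U^P\}$, where
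$$L^P_i=\frac{\#\{v:F_v^+<i\}}{B},\qquad U^P_i=\frac{\#\{v:F_v^-<i\}+2}{B}.$$

**III. Projection.** Let $\mathcal C_B$ be the set of vectors $t$ for which some probability vector $\mu$ on the retained patterns satisfies
$$\sum_P\mu_PL^P\le t\le\sum_P\mu_PU^P,\qquad 0\le t_1\le\dots\le t_n\le1,\qquad\sum_it_i=\frac1\ell\sum_{i,j}x_{ij}.$$
The output is $\Pi_{\mathcal C_B}(r)$, found by a convex quadratic program in $(t,\mu)$.

#### 4.3.4 An example

Let $k=\ell=2$ and $B\ge2$. Suppose half the papers have weights $(0,0)$ and half have weights $(1,1)$. This is the instance behind Proposition 4.2. The possible levels are $0$, $B/2$ and $B$. Every fractional assignment sends the same amount, say $a$, to levels $0$ and $B$. Hence $F_v=a$ for $v\le B/2$ and $F_v=n-a$ for $v>B/2$.

A pattern is retained only if a single value of $a$ fits all its intervals. Each box therefore ties the number of low means to the number of high means. A single pair of bounds as in (4.1) loses this relation.

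#### 4.3.5 Guarantees of the algorithm

**Theorem 4.4.** *For all loads $k$ and $\ell$, the polytope $\mathcal C_B$ contains $\Theta$, and each of its points is within $11\sqrt n/B$ of $\mathcal K$.*

By Proposition 4.1, the algorithm has precision $11/B$. It satisfies D2 and D4 by construction. We next bound its running time.

**Theorem 4.5.** *The algorithm runs in time $2^{O(B)}$ times a polynomial in the input length. Neither the polynomial nor the implied constant depends on $k$ or $\ell$.*

For $22n^{-1/5}\le\varepsilon\le1$, take $B$ to be the least power of two that is at least $11/\varepsilon$. This gives precision $\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a polynomial, which matches Theorem 4.3(c) up to logarithmic factors in the exponent.

If instead $B$ is the largest power of two not exceeding $\min\{\log(2n),n^{1/5}\}$, the running time is polynomial and $B=\Theta(\log n)$. Together with Theorem 4.3(b), this gives our main result.

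**Corollary 4.6.** *There is an algorithm that satisfies D1–D4 for all loads and has avoidable error*
$$O\!\left(\frac{R^2n}{\log^2n}\right).$$
*Under ETH, for any fixed $\ell\ge2$ and $k\ge1$, no polynomial-time algorithm satisfying D1 guarantees, for all large $n$, avoidable error at most*
$$\frac{R^2n}{\log^2n\,(\log\log n)^{2C}}.$$

**Remark 4.7.** Our guarantees hold for every input $r$. For constant loads, one can run the algorithm of [1] first and give its output to ours. By D1, the result is at least as accurate as that of [1] on every input, and it still obeys the upper bound in Corollary 4.6.

## 5 Discussion and Future Work

We have located the limit of polynomial-time post-processing up to a power of $\log\log n$. The result is asymptotic. Our constants are too large for the algorithm to be practical, and we report no simulations.

Three questions remain. First, can the iterated-logarithm gap be closed? Second, like D1, our bounds concern the worst case over $r$. A particular noise distribution may allow much smaller expected error, and it would be useful to know the computational cost of attaining it. Third, we have assumed uniform loads, and the approximation guarantee should be studied without that assumption.

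## A Appendix: Proofs

### A.1 Proof of Proposition 4.1

Recall that $p=\Pi_{\mathcal C}(r)$ satisfies
$$\langle r-p,y-p\rangle\le0\qquad\text{for all }y\in\mathcal C.\tag{A.1}$$
Consequently $\|r-y\|^2\ge\|r-p\|^2+\|p-y\|^2$ for all $y\in\mathcal C$.

For (a), let $p=\Pi_{\mathcal K}(t)$. Taking $t'=p$ gives $\operatorname{Av}(t)\ge\|t-p\|^2$. For any $t'$, the function $\theta\mapsto\|t-\theta\|^2-\|t'-\theta\|^2$ is affine. Its minimum over $\Theta$ is therefore at most its value at $p$, which is at most $\|t-p\|^2$.

For (b), the first two claims follow from the above. Put $t=\Pi_{\mathcal C}(r)$ and $p=\Pi_{\mathcal K}(r)$, and choose $y\in\mathcal K$ within $\eta$ of $t$. Then
$$\|t-p\|^2=\langle t-r,t-p\rangle+\langle r-p,y-p\rangle+\langle r-p,t-y\rangle .$$
The first two terms are nonpositive by (A.1). The last is at most $\eta\|r-p\|\le\eta\|r-\theta^*\|$. ∎

### A.2 Proof of Proposition 4.2

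Take $n/2$ papers with weights $(0,0)$ and $n/2$ with weights $(1,1)$. In every assignment, equally many reviewers have means $0$ and $1$, and the rest have mean $1/2$. Hence $\theta_i+\theta_{n+1-i}=1$ for all $i$ and all $\theta\in\mathcal K$.

Pair up the papers and give each pair to two reviewers. Pairing papers of different kinds gives the constant vector $1/2$. Pairing papers of the same kind gives $n/2$ zeros followed by $n/2$ ones. Valid bounds must therefore allow $[0,1/2]$ in the first $n/2$ coordinates and $[1/2,1]$ in the others.

Let $r$ consist of $n/2$ entries $1/4$, then $n/4$ entries $1/2$, then $n/4$ entries $1$. It is sorted, sums to $n/2$ and obeys these bounds, so it is its own projection. Since $|r_i+r_{n+1-i}-1|=1/4$ for every $i\le n/2$,
$$\operatorname{dist}(r,\mathcal K)^2\ge\frac n2\cdot\frac{(1/4)^2}{2}=\frac n{64}.\qquad∎$$

### A.3 Proof of Theorem 4.3

The theorem rests on the following lemma, which we prove in Section A.4.

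**Lemma A.1.** *There is an absolute constant $C_1$ such that the following holds for fixed $\ell\ge2$ and $k\ge1$. Given a 3-CNF formula with a sufficiently large number $N_0$ of clauses, and a positive multiple $T$ of $k$, one can construct in time $\operatorname{poly}(N_0,T)$:*

- *public data with loads $\ell,k$, weights in $[0,1]$, and $T\le n\le T\operatorname{poly}(N_0)$;*
- *a vector $c\in[-1,1]^n$;*
- *a number $g\in(0,1]$, independent of $T$, with $1/g\le N_0\log^{C_1}N_0$.*

*The weights, the entries of $c$, and $g$ are rationals of $O(\log N_0)$ bits. If the formula is satisfiable, some $\theta\in\Theta$ has $\langle c,\theta\rangle\le gn$. Otherwise, every $\theta\in\Theta$ has $\langle c,\theta\rangle\ge4gn$.*

Let $\mathcal A$ be an algorithm of either type in the theorem, with $\varepsilon\le g$ on this data. We show that $O(g^{-2})$ calls to $\mathcal A$ decide satisfiability. We accept if and only if some call returns $t$ with $\langle c,t\rangle<3gn$.

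Since $R\le1$, every output is within $g\sqrt n$ of $\mathcal K$. Also $\|c\|\le\sqrt n$. For an unsatisfiable formula, every output therefore has $\langle c,t\rangle\ge4gn-gn$, and we reject. It remains to choose calls that lead to acceptance when some $\theta\in\Theta$ has $\langle c,\theta\rangle\le gn$.

**Case 1: $\mathcal A$ is an $\varepsilon$-projector.** Make one call, with $r=-2c/g$. For $p=\Pi_{\mathcal K}(r)$, inequality (A.1) gives
$$\tfrac2g\langle c,p-\theta\rangle\le\langle p,\theta-p\rangle\le n .$$
Thus $\langle c,p\rangle\le\frac32gn$, and the output has $\langle c,t\rangle\le\frac52gn$.

**Case 2: $\mathcal A$ has precision $\varepsilon$.** Start from $r^0=0$. Let $t^j=\mathcal A(r^j)$, and obtain $r^{j+1}$ by rounding each coordinate of $t^j-gc$ to a nearest multiple of $g^2/3$. Outputs are within $\sqrt n$ of $[0,1]^n$, so all queries have length $\operatorname{poly}(n,N_0)$.

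Initially $\|r^0-\theta\|^2\le n$. Suppose that $\|r^j-\theta\|^2\le n$ and that call $j$ does not lead to acceptance. Then $\langle c,t^j-\theta\rangle\ge2gn$, and D1 gives
$$\|t^j-gc-\theta\|^2\le\|r^j-\theta\|^2-4g^2n+g^2n .$$
Rounding adds at most $2(g^2/3)n+(g^2/3)^2n\le g^2n$ to the squared distance. Hence
$$\|r^{j+1}-\theta\|^2\le\|r^j-\theta\|^2-2g^2n .$$
We therefore accept within $\lfloor1/(2g^2)\rfloor+1$ calls, and we stop after that many.

Finally, we choose $T$. Put $Q=\lceil N_0\log^{C_1}N_0\rceil\ge1/g$ and $C=C_1+2$.

For (a), take $T=kQ^{\lceil1/\delta\rceil}$. Then $n^{-\delta}\le g$, and the procedure decides satisfiability in polynomial time.

For (b), take $T=k2^{\lceil N_0/\log N_0\rceil}$. For large $N_0$,
$$\log n\,(\log\log n)^C\ge2^{-C}N_0\log^{C_1+1}N_0\ge Q,$$
so $\varepsilon\le g$. Since $n=2^{o(N_0)}$, the procedure takes time $2^{o(N_0)}$, contradicting ETH.

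For (c), take $\varepsilon=1/Q$ and $T=k(22Q)^5$. Then $\varepsilon\ge22n^{-1/5}$ and $n=\operatorname{poly}(N_0)$. The total time is $2^{O(N_0/\log^2N_0)}$, again contradicting ETH. ∎

### A.4 Proof of Lemma A.1

We use two published results.

**Nearly linear PCPs** ([19, 20], with the occurrence reduction of [21]). There are constants $C_0$, a rational $\gamma\in(0,1)$, an integer $b\ge4$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $N_0$ clauses to a CNF formula $\varphi$ with $N=O(N_0\log^{C_0}N_0)$ clauses. Each clause of $\varphi$ has at most three literals, and each variable occurs between $1$ and $b-1$ times. If the input is satisfiable, so is $\varphi$. Otherwise every truth assignment violates at least $\gamma N$ clauses of $\varphi$.

**Beneš routing** [17]. Every permutation of $\{0,1\}^d$ can be written as $\pi_{2d-1}\circ\dots\circ\pi_1$, where each $\pi_h$ is a permutation that can alter only one coordinate, determined by $h$. The factors can be found in time polynomial in $2^d$.

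#### Step 1: An orientation problem

Consider a loopless multigraph with labels $\beta(v)\in\{0,\dots,b-1\}$ on its vertices. A *fractional orientation* splits one unit of mass from each edge between its two endpoints. Let $\operatorname{in}(v)$ be the mass received by $v$. The *defect at $v$* is
$$\operatorname{dist}\big(\operatorname{in}(v)+\beta(v),\,b\mathbb Z\big),$$
and the *defect* of the orientation is the sum over all vertices. Put $\gamma'=\gamma/(4b)$. We construct a graph with the following property.

> (★) If the input formula is satisfiable, some integral orientation has defect zero. Otherwise, every fractional orientation has defect at least $\gamma'N$.

For each variable of $\varphi$, create two adjacent literal vertices $x$ and $\bar x$ with label $0$. For each clause, create a vertex with label $b-3$, with one edge to the corresponding literal vertex for each literal occurrence in the clause. Attach two leaves to each clause vertex. Attach leaves to each literal vertex until its degree is $b$.

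Take $b$ copies of this graph, and identify the $b$ copies of each leaf into one vertex with label $0$. The resulting graph $G_1$ has size $O(N)$ and maximum degree at most $b+1$.

Suppose $\varphi$ is satisfiable, and fix a satisfying assignment. Orient all copies identically, with edges pointing away from true literals and toward false ones. Each clause receives one, two or three edges from literals, and we orient its two leaf edges to make its in-degree three. Every literal vertex and every identified leaf has in-degree $0$ or $b$. The defect is zero.

Conversely, take any fractional orientation and look at one copy. Call a vertex *good* if its defect is below $1/4$. Set the variable $x$ to true exactly when $\operatorname{in}(x)<1/4$.

Consider a good clause vertex whose adjacent literal vertices are all good. Its in-degree is nonnegative and at distance less than $1/4$ from $3+b\mathbb Z$. As $b\ge4$, the in-degree exceeds $11/4$. The leaf edges contribute at most two, so some edge from a literal $u$ contributes more than $1/4$. Thus $\operatorname{in}(u)<b-1/4$, and goodness forces $\operatorname{in}(u)<1/4$.

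If $u=x$, then $x$ is true. If $u=\bar x$, the edge $x\bar x$ gives more than $3/4$ to $x$, so $x$ is false. In both cases the clause is satisfied.

Each vertex that is not good excludes at most $b$ clauses from this argument. If the input is unsatisfiable, at least $\gamma N/b$ vertices are therefore not good. This proves (★) for $G_1$.

#### Step 2: Placing the graph on the integers

Label the vertices of $G_1$ by distinct $d$-bit strings, where $d\ge2$ and $2^d=O(N)$. We also read these strings as integers. Greedily partition the edges into $2b+1$ matchings, and choose a reference tail and head for each edge.

For each matching $\mathcal M$, apply Beneš routing to the permutation that swaps the endpoints of its edges and fixes all other strings. Replace each edge of $\mathcal M$, with tail $u$ and head $v$, by the path
$$u,\ (\mathcal M,1,u_1),\ \dots,\ (\mathcal M,2d-2,u_{2d-2}),\ v,\qquad u_h=\pi_h\circ\dots\circ\pi_1(u).$$
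The reference direction of each new edge is from $u$ toward $v$. The inner vertices of different paths are distinct because the $\pi_h$ are permutations. Give them the label $\beta=b-1$.

This subdivision preserves (★). An orientation of defect zero extends by directing each path consistently. Conversely, take a fractional orientation of the subdivided graph. On a given path, let $f_h$ be the mass that the $h$th edge gives to its head. The defect at the $h$th inner vertex is $|f_h-f_{h+1}|$. Orient the original edge by giving $f_1$ to $v$. This leaves the contribution to $u$ unchanged, and changes the contribution to $v$ by at most $\sum_h|f_h-f_{h+1}|$. Doing so on every path gives an orientation of $G_1$ whose defect is no larger.

Put the original vertices in layer $0$, and give each pair $(\mathcal M,h)$ its own layer. Number the layers consecutively, and let $H=O(\log N)$ be their number. Define
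$$\operatorname{pos}(v)=2^d\cdot(\text{layer of }v)+(\text{bit string of }v).$$
Among the $h$th edges of the paths from $\mathcal M$, the difference $\operatorname{pos}(\text{head})-\operatorname{pos}(\text{tail})$ takes at most three values. Group the edges into *classes* according to $\mathcal M$, $h$ and this difference.

Finally, take $b$ disjoint copies of the subdivided graph. Translate their positions by $0,H2^d,\dots,(b-1)H2^d$, and merge corresponding classes. The resulting graph $G_2$ satisfies (★) and has the following properties.

- Its vertices have distinct integer positions in $[0,W)$, where $W=bH2^d=O(N\log N)$.
- Its $O(N\log N)$ edges fall into $O(\log N)$ classes. The edges of class $j$ have distinct tails and a common difference $\delta_j$, with $0<|\delta_j|<W$.
- In the satisfiable case, some integral orientation of defect zero is the same on all $b$ copies.

#### Step 3: The conference

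Call each edge of $G_2$ an *item*. For each $a\in[b-1]$, add a class of further items, one for each vertex $v$ with $\beta(v)\ge a$. Such an item has both tail and head equal to $v$, and its class has $\delta_j=0$. There are exactly $\beta(v)$ of these additional items at $v$.

Number all the classes $1,\dots,J$, and let $I$ be the total number of items. Then $J=O(\log N)$, $N\le I=O(N\log N)$, and $b$ divides $I$.

For $0\le j\le J$, put
$$\rho_j=4W\big((2J+1)j^2+j\big).$$
The differences $\rho_{j'}-\rho_j$, over ordered pairs with $j\ne j'$, are distinct nonzero multiples of $4W$. Indeed, after division by $4W$, the residue modulo $2J+1$ determines $j'-j$, and the value then determines $j'+j$.

An item of class $j$ with tail $u$ has *value* $\operatorname{pos}(u)-\rho_j$. Class $j$ also has two *shifts*, with values $\rho_j$ and $\rho_j+\delta_j$, or a single shift if $\delta_j=0$. Adding a shift to an item of the same class gives the position of the item's tail or head. Let $S\le2J$ be the total number of shifts.

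There is also one *dummy*, of class $0$ and value $0$. All values have absolute value at most $M=\rho_J+W=O(N\log^4N)$. Set
$$D=\left\lceil\frac{32\,\ell MSI}{\gamma'N}\right\rceil=O(N\log^6N),\qquad n=SIT .$$
Note that $D\ge4\ell M$ and that $bT$ divides $n$. Create the following reviews.

| Object | Weight | Number of reviews |
|---|---|---|
| Each item | $D+\text{value}$ | $T$ |
| The dummy | $D$ | $(S-1)IT$ |
| Each shift | $(\ell+1)D+\text{value}$ | $IT$ |
| Each of $\ell-2$ fillers | $0$ | $n$ |

There are $n$ item or dummy reviews, $n$ shift reviews, and $n\ell$ reviews in all. Divide the reviews of each object into papers with $k$ reviews each, which is possible because $k$ divides $T$. The weights are integers in $[0,(\ell+2)D]$. We normalize them in Step 6.

For an assignment, let $s_1\le\dots\le s_n$ be the reviewers' total weights. Put $\psi(y)=\operatorname{dist}(y,bT\mathbb Z)$, and define
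$$\Phi=\sum_{i=1}^{n-1}\psi(i)(s_{i+1}-s_i),\qquad
\Gamma=\sum_{i=1}^{n-1}\min(i,n-i)(s_{i+1}-s_i),\qquad
\Lambda=2\Phi+\frac{4\ell}{D}\Gamma .$$
Both $\Phi$ and $\Gamma$ are linear in $s$ with coefficients in $[-1,1]$, so $\Lambda$ has coefficients in $[-3,3]$.

The quantity $\Gamma$ is the sum of absolute deviations from a median. The mean $\bar s$ is within $\Gamma/n$ of that median. Hence
$$\Gamma=\min_z\sum_i|s_i-z|,\qquad\sum_i|s_i-\bar s|\le2\Gamma.\tag{A.2}$$

Let $\nu(z)$ be the number of reviewers with total $z$, and let $E(z)$ be the number with total at most $z$. Since $\psi(0)=\psi(n)=0$, we have $\Phi=\sum_{z\in\mathbb Z}\psi(E(z))$. Also $\psi(\nu(z))\le\psi(E(z))+\psi(E(z-1))$. Therefore
$$\sum_{z\in\mathbb Z}\psi(\nu(z))\le2\Phi.\tag{A.3}$$

Write $z_0=(\ell+2)D$, and write $z_v=z_0+\operatorname{pos}(v)$ for each vertex $v$.

#### Step 4: Satisfiable formulas

Take an integral orientation of defect zero that is the same on all $b$ copies. Pair the $T$ reviews of each item with reviews of the shift that takes it to the vertex it points to. An additional item at $v$ is taken to $v$.

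Each shift is used by at most $I$ items, and this number is a multiple of $b$. The number of its remaining reviews is thus a nonnegative multiple of $bT$. Pair all remaining shift reviews with the dummy reviews. Add one review of each filler to every pair. Each tuple contains reviews of $\ell$ different objects, so this is an assignment.

The items contribute $T(\operatorname{in}(v)+\beta(v))$ reviewers with total $z_v$, which is a multiple of $bT$. The dummy also contributes a multiple of $bT$ reviewers for each shift. So $s_{i+1}=s_i$ unless $bT$ divides $i$, and $\Phi=0$.

Every total is within $2M$ of $z_0$, so $\Gamma\le2Mn$ by (A.2). Thus
$$\Lambda\le\frac{8\ell MSIT}{D}\le\frac{\gamma'NT}{4}.\tag{A.4}$$

#### Step 5: Unsatisfiable formulas

Take any assignment. Suppose a reviewer holds $a$ item or dummy reviews and $a'$ shift reviews. Their total is within $\ell M$ of $(a+(\ell+1)a')D$. Since $0\le a\le\ell$, we have $a+(\ell+1)a'=\ell+2$ only when $a=a'=1$. Call the reviewer *regular* in that case.

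Every regular total, and also $\bar s$, is within $2M$ of $z_0$. Every irregular total therefore differs from $\bar s$, and from all regular totals, by at least $D-(\ell+2)M\ge D/2$. By (A.2), there are at most $4\Gamma/D$ irregular reviewers.

A regular reviewer holding an item or dummy of class $j$ and a shift of class $j'$ has total in
$$z_0+\rho_{j'}-\rho_j+(-W,2W).$$
By the choice of the $\rho_j$, the total determines whether $j=j'$. If $j\ne j'$, it also determines the pair $(j,j')$.

Call an item review *placed* if its reviewer is regular and holds a shift of the same class. Call all other item reviews *stray*. Dummy reviews are in neither category. The reviewers with total $z_v$ are exactly those holding a placed review that its shift takes to $v$.

Let $Z$ be the set of totals of regular reviewers who hold a stray review. It contains none of the $z_v$. A total $z\in Z$ determines both classes. Each of the at most two possible shifts then determines the item, since items in one class have distinct values. Hence $\nu(z)\le2T\le bT/2$, which gives $\nu(z)=\psi(\nu(z))$. An irregular reviewer holds at most $\ell$ stray reviews, so
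$$\#\{\text{stray reviews}\}\le\sum_{z\in Z}\psi(\nu(z))+\frac{4\ell\Gamma}{D}.$$

Send each placed review to the vertex selected by its shift, and send each stray review to the tail of its item. Give each review mass $1/T$. The edge items then define a fractional orientation of $G_2$, and the additional items give exactly $\beta(v)$ to each vertex $v$. If $\sigma_v$ stray reviews are sent to $v$, then
$$T(\operatorname{in}(v)+\beta(v))=\nu(z_v)+\sigma_v .$$
Using (★), the fact that $\psi$ is 1-Lipschitz, and (A.3), we obtain
$$\gamma'NT\le\sum_v\psi\big(\nu(z_v)+\sigma_v\big)\le\sum_v\psi(\nu(z_v))+\sum_{z\in Z}\psi(\nu(z))+\frac{4\ell\Gamma}{D}\le\Lambda.\tag{A.5}$$

#### Step 6: Normalization

Divide all weights by $(\ell+2)D$. The sorted mean vector becomes $\theta=s/(\ell(\ell+2)D)$. Let $c$ be one third of the coefficient vector of $\Lambda$, and put
$$g=\frac{\gamma'N}{12\,\ell(\ell+2)DSI}.$$
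Then $\langle c,\theta\rangle=\Lambda/(3\ell(\ell+2)D)$. Inequalities (A.4) and (A.5) become $\langle c,\theta\rangle\le gn$ and $\langle c,\theta\rangle\ge4gn$, respectively.

The number $g$ is independent of $T$, and $1/g=O(N\log^8N)$. Thus $C_1=C_0+9$ suffices. The bounds on $n$, the bit lengths and the construction time follow from the sizes recorded above. ∎

### A.5 Proof of Theorem 4.4

For $F\in\mathbb R^B$, define $\lambda(F)\in\{0,\dots,B\}^n$ by
$$\lambda_i(F)=\#\{v:F_v<i\}.$$
If $F_v$ counts the tuples of level below $v$ in a list of $n$ valid tuples, then $\lambda(F)$ is the sorted list of their levels. If $F_v^-\le F_v\le F_v^+$ for all $v$ in a pattern $P$, then
$$L_i^P\le\frac{\lambda_i(F)}B\le\frac{\lambda_i(F)+2}B\le U_i^P.\tag{A.6}$$

**The polytope contains $\Theta$.** An assignment gives an integral flow, with counts $0\le F_1\le\dots\le F_B\le n$. For an interval $I$, let $q(I)=\#\{v:F_v\in I\}$. Starting from $[0,n]$, bisect every interval with $|I|\,q(I)^2>n/B$.

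An interval at depth $d$ is bisected only if $q(I)>2^{d/2}/\sqrt B$. Thus at most $\min\{2^d,B^{3/2}2^{-d/2}\}$ intervals are bisected at that depth. The process ends, and the final number of intervals is at most
$$1+\sum_{0\le d<\log B}2^d+\sum_{d\ge\log B}B^{3/2}2^{-d/2}=B+\frac{B}{1-2^{-1/2}}<5B .$$
These intervals and their counts form a pattern, and the given flow shows that it is retained.

Sorting preserves coordinatewise inequalities, so the assignment's vector satisfies $\lambda_i(F)/B\le\theta_i\le(\lambda_i(F)+2)/B$. By (A.6), it lies in the box of this pattern. It also satisfies the order, range and sum constraints, so $\theta\in\mathcal C_B$.

**The boxes are small.** For an integer $i\in I_h\cap[n]$, we have $B(U_i^P-L_i^P)=q_h+2$. The interval $I_h$ contains at most $|I_h|+1$ integers, and
$$\sum_h(|I_h|+1)q_h^2\le5n+B^2\le6n .$$
Each box therefore has diameter at most $(\sqrt6+2)\sqrt n/B\le5\sqrt n/B$.

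**The retained boxes are near $\Theta$.** We use the following lemma, proved in Section A.6.

**Lemma A.2.** *If $B^5\le n$ and $F$ is the count vector of a fractional assignment, then some $\theta\in\Theta$ satisfies $\|\theta-\lambda(F)/B\|\le6\sqrt n/B$.*

By (A.6), each retained box contains $\lambda(F)/B$ for some fractional assignment. All its points are therefore within $11\sqrt n/B$ of $\Theta$.

Now let $t\in\mathcal C_B$, with probability vector $\mu$. For each $i$, choose $\alpha_i\in[0,1]$ such that
$$t_i=\sum_P\mu_P\big((1-\alpha_i)L_i^P+\alpha_iU_i^P\big).$$
This expresses $t$ as a convex combination of points in retained boxes. Distance to $\mathcal K$ is a convex function, so $\operatorname{dist}(t,\mathcal K)\le11\sqrt n/B$. ∎

### A.6 Proof of Lemma A.2

We sample a tuple for each reviewer and then repair the result to obtain an assignment. This argument is used only in the analysis.

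**Sampling.** Decompose the flow into source–sink paths and divide their weights by $n$. This gives a distribution on valid tuples in which each review appears with probability $1/n$. Draw one tuple independently for each reviewer.

Let $\hat F_v$ count the sampled tuples of level below $v$. It is binomial with mean $F_v$, so $\mathbb E|\hat F_v-F_v|\le\sqrt n/2$. Put
$$A=\|\lambda(\hat F)-\lambda(F)\|^2/B^2 .$$
Corresponding entries differ by at most $B$. Hence
$$A\le\frac1B\|\lambda(\hat F)-\lambda(F)\|_1\le\frac1B\sum_v\big(|\hat F_v-F_v|+1\big),\qquad\mathbb EA\le\frac{\sqrt n}2+1.\tag{A.7}$$

View the sample as a simple bipartite graph between reviewers and papers, with a grade on each edge. Let $k_{ia}$ be the number of actual reviews of paper $i$ with grade $a$. Let $\hat k_{ia}$ be the number of sampled edges of grade $a$ at paper $i$. Write $N_a=\sum_ik_{ia}$ and $\hat N_a=\sum_i\hat k_{ia}$.

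A tuple contains at most one review of each paper, so $\hat k_{ia}$ is binomial with mean $k_{ia}$. Also, $\hat N_a$ has mean $N_a$ and is a sum of independent variables in $[0,\ell]$. Therefore
$$\operatorname{Var}\hat k_{ia}\le k_{ia},\qquad\operatorname{Var}\hat N_a\le\ell N_a.\tag{A.8}$$

**Moving edges without changing grades.** A pair $(i,a)$ has a *surplus* or a *deficit* according as it currently has more or fewer than $k_{ia}$ edges. Suppose a reviewer has an edge of grade $a$ to a paper with a surplus in that grade, and is not adjacent to some paper with a deficit in that grade. Move the edge to the latter paper. Repeat until no such move exists.

Each move reduces the total surplus, so the process ends. The moves keep the graph simple, increase no deficit, and preserve each reviewer's multiset of grades.

Let $d_a$ be the final total deficit in grade $a$. If no surplus remains in this grade, then $d_a=N_a-\hat N_a$. Otherwise, take a reviewer with an edge of grade $a$ to a paper with a surplus in that grade. This reviewer is adjacent to every paper with a deficit in grade $a$, so there are at most $\ell$ such papers. By Cauchy–Schwarz, in both cases
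$$d_a\le|\hat N_a-N_a|+\Big(\ell\sum_i(\hat k_{ia}-k_{ia})^2\Big)^{1/2},$$
where the counts are those of the original sample. By (A.8), $\mathbb Ed_a\le2\sqrt{\ell N_a}$. There are $B+1$ grades and $\sum_aN_a=n\ell$, so the total deficit $d=\sum_ad_a$ satisfies
$$\mathbb Ed\le2\ell\sqrt{(B+1)n}.\tag{A.9}$$

**Completing the assignment.** The graph has $n\ell$ edges, so the total surplus is also $d$. Delete $d$ edges to remove all surpluses. Identify the remaining edges with distinct actual reviews of the same paper and grade. Exactly $d$ reviews are now unassigned.

While a review is unassigned, some reviewer $j$ has fewer than $\ell$ reviews. Choose a paper $i'$ that $j$ does not review.

- If $i'$ has an unassigned review, give it to $j$.
- Otherwise, choose a paper $i$ with an unassigned review. Paper $i'$ has $k$ reviewers and paper $i$ has fewer, so some reviewer $j'$ reviews $i'$ but not $i$. Transfer the review of $i'$ from $j'$ to $j$, and give $j'$ the unassigned review of $i$.

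Each step assigns one more review, keeps every reviewer's papers distinct, and takes away at most one review. After $d$ steps we have an assignment. Let $\theta\in\Theta$ be its vector.

Suppose reviewer $j$ lost $e_j$ edges during deletion and completion. Then $\sum_je_j\le2d$. The reviewer keeps at least $\ell-e_j$ of the sampled grades, so their mean grade divided by $B$ changes by at most $\min\{1,e_j/\ell\}$. The squares of these changes sum to at most $2d/\ell$.

Passing from weights to grades, and from mean grades to levels, each costs at most $1/B$ per reviewer. Sorting does not increase Euclidean distance. Thus
$$\Big\|\theta-\frac{\lambda(F)}B\Big\|\le\frac{2\sqrt n}B+\sqrt{\frac{2d}\ell}+\sqrt A .$$
By (A.7), (A.9) and $B^5\le n$,
$$\mathbb E\Big[A+\frac{2d}\ell\Big]\le\frac{\sqrt n}2+1+4\sqrt{(B+1)n}\le8\sqrt{Bn}\le\frac{8n}{B^2}.$$
Some outcome therefore has $A+2d/\ell\le8n/B^2$. For that outcome,
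$$\sqrt A+\sqrt{2d/\ell}\le\sqrt{2(A+2d/\ell)}\le\frac{4\sqrt n}{B},$$
which proves the lemma. ∎

### A.7 Proof of Theorem 4.5

A partition with at most $5B$ intervals is described by a binary tree with fewer than $10B$ nodes. Its preorder encoding uses one bit per node, so there are at most $2^{10B}$ partitions. For each, there are at most $2^{6B}$ ways to write $B$ as an ordered sum of the counts $q_h$. All patterns can thus be listed in time $2^{O(B)}\operatorname{poly}(\log n)$, and their endpoints have $O(B+\log n)$ bits.

The flow graph has $O(mk\ell^2B)$ arcs. The input lists $mk=n\ell$ weights, and $B\le n$. Each feasibility problem therefore has size polynomial in the input length and can be solved in polynomial time.

The final convex quadratic program has at most $n+2^{16B}$ variables and $O(n)$ constraints besides nonnegativity. Convex quadratic programs with rational data can be solved exactly in time polynomial in their encoding length [22]. The total time is $2^{O(B)}$ times a polynomial in the input length. ∎
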